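\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}
\renewcommand{\theprop}{S.\arabic{prop}}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbL}{\mathbb L}
\newcommand{\CB}{\mathcal B}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CN}{\mathcal N}
\newcommand{\CR}{\mathcal R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{Var}}

\title{Separable Neural Operators With Bounded Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

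\begin{abstract}
This paper studies how many values of a functional predictor a hidden unit needs to read. In the separable neural operator sieve of Hsing, Huang and Morimoto (2026), each unit reads at most $r$ values of a Gaussian curve, and consistency is proved as $r\to\infty$. We hold this fan-in $r$ fixed and let the width and the grid grow. For Mat\'ern predictors of any smoothness $\nu$, and for fractional Brownian motion of index $\nu$, the worst-case limiting risk over operators that are $\alpha$-H\"older in the sup norm has the exact order $r^{-2\alpha(\nu+1)}$. No fixed fan-in gives consistency when the predictor is stationary with a spectral density. Yet fan-in one gives consistency for a dense open set of Gaussian predictors with $\beta$-H\"older canonical metric, $\beta<1$, so that additive models are universal for these predictors. The rate rests on a dimension-free inequality for the ANOVA decomposition of functions that are Lipschitz in the maximum norm.

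\medskip\noindent
\textbf{Keywords:} function-on-function regression, separable neural operators, sparse networks, functional ANOVA, Wiener chaos, statistical consistency
\end{abstract}

\section{Introduction}

Operator networks offer a flexible approach to regression with functional data. Their approximation theory goes back to Chen and Chen (1995), whose architecture underlies DeepONet (Lu et al., 2021). Hsing, Huang and Morimoto (2026), abbreviated below as HHM, applied this architecture to the model
\begin{equation}\label{e:model}
Y(t)=G_0(X)(t)+\varepsilon(t),\qquad t\in[0,1],
\end{equation}
where $X$ is a Gaussian process and $G_0$ is H\"older continuous on $C[0,1]$. They proved that least squares over a sieve of separable neural operators (SNOs) is consistent.

Their sieve has a feature that is absent from the Chen--Chen network. The curve is recorded at $J_n$ locations, or sensors, but each hidden unit may be connected to only $r_n$ of them. We call $r_n$ the fan-in. It is introduced to control a covering number, and it is assumed to diverge. The question that we consider is whether it has to diverge, and what is lost if it does not.

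For a vector predictor with a positive density, the first part of this question is easy: sums of functions of $r$ coordinates miss all interactions of order $r+1$. A curve is different. There is a continuum of dependent sensors, and each of arbitrarily many units can choose its own $r$ of them. It is then unclear whether anything is missed.

The answer depends on the predictor. For Mat\'ern processes and fractional Brownian motion, the examples named by HHM, we determine the loss up to constants. It is $r^{-2\alpha(\nu+1)}$, whereas $r$ sensors fixed in advance and shared by all units cannot do better than $r^{-2\alpha\nu}$. On the other hand, there are Gaussian processes whose variograms agree with that of Brownian motion to within one percent at every pair of points, and for which one sensor per unit loses nothing.

Quantitative operator learning has mainly counted sensors, parameters or samples; see Lanthaler et al.\ (2022) and Adcock et al.\ (2024, 2025). The sharpest result of this kind that we know for Gaussian inputs is due to Liu (2026). For functionals that are Lipschitz in a Hilbert norm, with covariance eigenvalues of order $j^{-2\nu-1}$, it gives the minimax squared risk $(\log n)^{-2(\nu+1)}$. The exponent agrees with ours at $\alpha=1$, but that result gives neither of our bounds. Its upper bound uses the Hilbert norm and principal component scores, each of which reads the whole curve. Its lower bound limits the amount of data, whereas ours holds with unlimited data and width.

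Networks with fan-in one are closely related to the continuously additive models of M\"uller et al.\ (2013) and McLean et al.\ (2014), where additivity is a modeling assumption. Fan-in $r$ corresponds to an ANOVA model of order $r$. In finite dimension, Hegland and Pestov (1999) bounded the error of such models in terms of high-order mixed derivatives, for laws comparable to a product measure. Austin (2016) showed that functions on product spaces that are Lipschitz in the maximum norm are close to functions of boundedly many coordinates. For such functions of independent normal variables, the decomposition of Efron and Stein (1981) and the Poincar\'e inequality bound the squared error at order $r$ by $O(r^{-1})$. Lemma~\ref{l:anova} improves this to $O(r^{-2})$, uniformly in the dimension. To our knowledge, neither the effect of fan-in on operator networks nor the universality of additive functional models has been determined before.

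Section~\ref{s:fanin} defines the bias due to bounded fan-in and the critical fan-in of a process. Section~\ref{s:theory} gives the assumptions and the three theorems. The proofs form a Supplement, whose labels begin with S.

\section{Fan-In of Separable Neural Operators}\label{s:fanin}

Let $X$ be a centered Gaussian process with law $\mu$ on $C[0,1]$. Fix a dense set $S_\infty\subset[0,1]$ of available sensors and a Lipschitz activation $\sigma$ that is not a polynomial. Like HHM, we estimate $G_0$ on the ball $U=\{x:\|x\|_{\sup}\le u\}$, where $u\ge1$ is fixed. Centered balls have positive Gaussian measure, so $\mu(U)>0$.

\begin{defn}[Fan-in bias]
Let $\CN_r$ be the linear span of the units
\[
x\mapsto\sigma\Big(\sum_{j=1}^r\xi_jx(s_j)+\theta\Big),\qquad s_j\in S_\infty,\quad \xi_j,\theta\in\bbR .
\]
An SNO with fan-in $r$ is a finite sum $G(x)(t)=\sum_kc_k(x)\sigma(\eta_kt+\zeta_k)$ with $c_k\in\CN_r$. The fan-in bias of $G_0$ is
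\[
\CB_r(G_0)=\inf_G\E\big[\mathbf 1_U(X)\,\|G(X)-G_0(X)\|_{\bbL^2}^2\big],
\]
where $G$ ranges over all SNOs with fan-in $r$ and $\bbL^2=\bbL^2[0,1]$.
\end{defn}

The width, the weights and the total number of sensors are unrestricted here, so $\CB_r$ isolates the effect of $r$.

\begin{defn}[Critical fan-in]
Let $V_r$ be the closed linear span in $L^2(\mu)$ of all square-integrable functions of the form $\phi(x(s_1),\dots,x(s_r))$, $s_j\in[0,1]$. The critical fan-in of $X$ is
\[
r^*(X)=\min\{r\ge1:V_r=L^2(\mu)\},\qquad\min\emptyset=\infty .
\]
\end{defn}

Thus $r^*(X)=1$ means that every square-integrable functional of $X$ is a mean-square limit of additive models $\sum_j\phi_j(X(s_j))$.

\section{Theoretical Results}\label{s:theory}

Sections~\ref{ss:model} and \ref{ss:network} describe the model and the sieve, and Section~\ref{ss:main} states the results. The letters $c,C$ denote positive constants that may change from line to line.

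\subsection{Model assumptions and sampling design}\label{ss:model}

The first three assumptions are adapted from HHM.

\begin{assumption}\label{a:process}
In \eqref{e:model}, $X$ and $\varepsilon$ are independent centered Gaussian processes and $\sup_t\var\varepsilon(t)<\infty$. For some $\lambda>0$ and $\beta\in(0,1]$,
\[
d_X(s,t):=\E^{1/2}[(X(s)-X(t))^2]\le\lambda|s-t|^\beta .
\]
\end{assumption}

\begin{assumption}\label{a:G}
Constants $\alpha\in(0,1]$ and $C_0,\kappa>0$ are given. The operator $G_0:C[0,1]\to C[0,1]$ satisfies $G_0(0)=0$ and
\[
\|G_0(x_1)-G_0(x_2)\|_{\sup}\le C_0v^\kappa\|x_1-x_2\|_{\sup}^\alpha
\]
whenever $v\ge1$ and $\|x_1\|_{\sup},\|x_2\|_{\sup}\le v$. Each $G_0(x)$ is absolutely continuous, and $\E[\operatorname{ess\,sup}_t|G_0(X)'(t)|^2]<\infty$. The class of these operators is denoted by $\CF$.
\end{assumption}

\begin{assumption}\label{a:sampling}
For iid pairs $(X_i,Y_i)$, $i\le n$, the data are $X_i(s)$, $s\in S_n$, and $Y_{i,\ell}=Y_i(t_\ell)+e_{i,\ell}$, $\ell\le L_n$. The grids $S_n$ have $J_n$ points and increase to $S_\infty$. The points $t_\ell$, together with $0$ and $1$, have maximal spacing $\gamma_n\to0$. The error vectors $(e_{i,\ell})_\ell$ are iid and independent of the curves, and their entries are centered Gaussian with uniformly bounded variances.
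\end{assumption}

An exact rate requires a two-sided description of the smoothness of $X$. Let $\bbH$ be the reproducing kernel Hilbert space of $X$, and let $H^\tau$ denote the $L^2$ Sobolev space of order $\tau$.

\begin{defn}
The process $X$ has Sobolev type $\nu>0$ if $\bbH$ equals $H^{\nu+1/2}[0,1]$, or its subspace $\{h:h(0)=0\}$, with an equivalent norm.
\end{defn}

\begin{remark}
The spectral representation shows that a stationary process with spectral density comparable to $(1+|\omega|)^{-2\nu-1}$ has Sobolev type $\nu$. This covers all Mat\'ern processes, including the one with $\nu=5/2$ in the simulations of HHM. Fractional Brownian motion of index $\nu\in(0,1)$ also has Sobolev type $\nu$, with $h(0)=0$. By the Sobolev embedding, these processes satisfy Assumption~\ref{a:process} for every $\beta<\min(\nu,1)$.
\end{remark}

\subsection{Neural-network assumptions}\label{ss:network}

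Fix $r$ and put $\chi_n(x)=\mathbf 1(\max_{s\in S_n}|x(s)|\le u)$. The sieve $\CG_{n,r}$ consists of the operators
\[
G(x)(t)=\chi_n(x)\sum_{k=1}^{p_n}\sum_{i=1}^{q_n}c_i^k\,\sigma\Big(\sum_{s\in S_n}\xi_{is}^kx(s)+\theta_i^k\Big)\sigma(\eta_kt+\zeta_k)
\]
whose parameters lie in $[-b_n,b_n]$ and in which each vector $(\xi^k_{is})_s$ has at most $r$ nonzero entries. Let $w_\ell$ be the length of the part of $[0,1]$ nearest to $t_\ell$. The estimator $\widehat G_{n,r}$ is a measurable minimizer over $\CG_{n,r}$ of
\[
\sum_{i=1}^n\chi_n(X_i)\sum_\ell w_\ell\{Y_{i,\ell}-G(X_i)(t_\ell)\}^2 .
\]
With $X$ independent of the data, its predictive risk in the sense of HHM is
\[
\CR_{n,r}(G_0)=\E\|\widehat G_{n,r}(X)-\chi_n(X)G_0(X)\|^2_{\bbL^2}.
\]

\begin{assumption}\label{a:network}
The sequences $1\le p_n,q_n,b_n\uparrow\infty$ grow so slowly that $M_n=p_nq_nb_n^3$ satisfies $M_n^2\gamma_n\to0$ and $M_n^5\log(nJ_n)/n\to0$.
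\end{assumption}

\begin{remark}
Such sequences exist whenever $\log J_n=o(n)$. HHM also impose a fixed uniform bound on the networks, which we have replaced by slow growth of $M_n$. Our lower bounds hold for their smaller sieve as well. The upper bounds and consistency statements concern the networks defined here.
\end{remark}

\subsection{Main results}\label{ss:main}

Our main result gives the cost of bounded fan-in. Its constants may depend on $\mu,u,\alpha,C_0,\kappa$, but not on $r$.

\begin{thm}\label{t:rate}
\begin{itemize}
\item[(i)] If $X$ has Sobolev type $\nu$, then for all $r\ge1$,
\[
c\,r^{-2\alpha(\nu+1)}\le\sup_{G_0\in\CF}\CB_r(G_0)\le C\,r^{-2\alpha(\nu+1)} .
\]
\item[(ii)] Under Assumption~\ref{a:process} alone, $\sup_{G_0\in\CF}\CB_r(G_0)\le Cr^{-2\alpha(\beta+1/2)}$.
\end{itemize}
\end{thm}

The next theorem identifies the bias as the limiting risk of least squares.

\begin{thm}\label{t:risk}
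Under Assumptions~\ref{a:process}--\ref{a:network}, $\CR_{n,r}(G_0)\ge\CB_r(G_0)$ for every $n$, and
\[
\lim_{n\to\infty}\CR_{n,r}(G_0)=\CB_r(G_0).
\]
The limit is zero for all $G_0\in\CF$ if and only if $r\ge r^*(X)$.
\end{thm}

The threshold $r^*(X)$ does not depend on $u$, $\alpha$ or $\sigma$. Lemma~\ref{l:criterion} characterizes it in terms of the covariance, with the following consequences.

\begin{thm}\label{t:critical}
\begin{itemize}
\item[(i)] If $X$ is stationary and its spectral measure has a nonzero absolutely continuous part, then $r^*(X)=\infty$.
\item[(ii)] Let $0<\beta<1$, and let $\CH$ be a separable infinite-dimensional Hilbert space of centered jointly Gaussian variables. Let $\mathcal X_\beta$ be the Banach space of processes $X:[0,1]\to\CH$ with finite norm
\[
\E^{1/2}[X(0)^2]+\sup_{s\ne t}d_X(s,t)/|s-t|^\beta .
\]
Then $r^*(X)=1$ on a dense open subset of $\mathcal X_\beta$. In particular, for every $\epsilon>0$ there is a process with $r^*(X)=1$ and
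\[
(1-\epsilon)|s-t|^\beta\le d_X(s,t)\le(1+\epsilon)|s-t|^\beta,\qquad s,t\in[0,1].
\]
\item[(iii)] Every positive integer $m$ occurs: $r^*(X)=m$ for $X(s)=\sum_{j=0}^{2m-1}g_js^j$ with iid standard normal $g_j$.
\end{itemize}
\end{thm}

\begin{remark}\label{r:main}
\begin{itemize}
\item[(a)] Under Sobolev type $\nu$, any predictor based on $r$ sensors fixed in advance has worst-case error at least $cr^{-2\alpha\nu}$; see the end of Section~\ref{s:lower}. Letting the units read different sensors is therefore worth one more derivative of the predictor. For Brownian motion and Lipschitz operators, $r^{-1}$ becomes $r^{-3}$.
\item[(b)] The lower bound applies at every sample size, to any method of fitting, and to any sequence $r=r_n$. By Lemma~\ref{l:closure}, it persists if each unit is replaced by an arbitrary function of its $r$ inputs. It does not cover deep networks that combine the units nonlinearly.
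\item[(c)] Theorem~\ref{t:critical}(i) includes the squared-exponential covariance, although its paths are analytic and are determined by their values on any interval. Part (ii) shows that the size of the increments of $X$, even when known up to a factor $1+\epsilon$, cannot decide whether $r_n\to\infty$ is needed. It gives no bound on the width or the weights.
\item[(d)] For $\beta<1$, Theorem~\ref{t:rate} places the worst exponent permitted by Assumption~\ref{a:process} between $2\alpha(\beta+1/2)$ and $2\alpha(\beta+1)$. We have not determined whether some process that is not of Sobolev type has a slower rate than fractional Brownian motion.
\end{itemize}
\end{remark}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\large\bfseries Supplementary Material\end{center}

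We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $|\cdot|$ for the Euclidean norm, and $X_T=(X(s))_{s\in T}$. Let $K_s=\E[X(s)X(\cdot)]\in\bbH$, and let $h\mapsto\widehat h$ be the linear isometry from $\bbH$ onto the Gaussian space of $X$ with $\widehat K_s=X(s)$. For a functional $f$, put
\[
e_r(f)=\inf_{g\in\CN_r}\|\mathbf 1_U(X)\{f(X)-g(X)\}\|_2 .
\]
Lipschitz and H\"older conditions on $C[0,1]$ refer to the sup norm.

\section{Proof of Theorem \ref{t:rate}}

The theorem is deduced from three propositions on scalar functionals. They are proved in Sections~\ref{s:general}--\ref{s:lower}, after the lemmas of Section~\ref{s:aux}.

\begin{prop}\label{p:general}
Under Assumption~\ref{a:process}, $e_r(f)\le Cr^{-\beta-1/2}$ for all $1$-Lipschitz $f:C[0,1]\to\bbR$.
\end{prop}

\begin{prop}\label{p:upper}
If $X$ has Sobolev type $\nu$, then $e_r(f)\le Cr^{-\nu-1}$ for all $1$-Lipschitz $f:C[0,1]\to\bbR$.
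\end{prop}

\begin{prop}\label{p:lower}
If $X$ has Sobolev type $\nu$, then for each $r$ there is an $f$ with $|f(x)-f(x')|\le\|x-x'\|_{\sup}^\alpha$ on $C[0,1]$ and $e_r(f)\ge cr^{-\alpha(\nu+1)}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Let $f$ be $\alpha$-H\"older on $U$ with constant $1$. For $a>0$, define
\[
f_a(x)=\inf_{x'\in U}\{f(x')+a^{\alpha-1}\|x-x'\|_{\sup}\}.
\]
This functional is $a^{\alpha-1}$-Lipschitz on $C[0,1]$. Since $d^\alpha\le a^\alpha+a^{\alpha-1}d$ for $d\ge0$, we have $f-a^\alpha\le f_a\le f$ on $U$. Take $a=r^{-\nu-1}$ in case (i) and $a=r^{-\beta-1/2}$ in case (ii). Propositions~\ref{p:upper} and \ref{p:general} give
\[
e_r(f)\le a^\alpha+Ca^{\alpha-1}a\le Ca^\alpha .
\]
Apply this to $f=G_0(\cdot)(t)/(C_0u^\kappa)$ and integrate in $t$, using Lemma~\ref{l:closure}(i). This proves both upper bounds.

For the lower bound, take $f$ from Proposition~\ref{p:lower} and put $G_0(x)(t)=C_0\{f(x)-f(0)\}$. Then $G_0\in\CF$. Since $V_r$ contains the constants, $\CB_r(G_0)=C_0^2e_r(f)^2$.
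\end{proof}

\section{Auxiliary lemmas}\label{s:aux}

\begin{lemma}[Closure of the networks]\label{l:closure}
\begin{itemize}
\item[(i)] $\CN_r$ is dense in $V_r$, and $\CB_r(G_0)=\int_0^1e_r(G_0(\cdot)(t))^2\,dt$.
\item[(ii)] Let $T\subset[0,1]$ be finite and $R=X-\E[X\mid X_T]$. Let $\mathcal P_D$ be the sum of the Wiener chaoses of $R$ of orders $0,\dots,D$. Then $L^2(X_T)\otimes\mathcal P_D\subset V_{|T|+D}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\sigma$ is Lipschitz and not affine, some difference $\sigma(\cdot+a)-\sigma(\cdot)$ is bounded and nonconstant. Shallow networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure on $\bbR^r$ (Hornik, 1991, Theorem 1). A unit depends continuously in $L^2(\mu)$ on its sensor locations, so these can be moved into $S_\infty$. This proves density. The same theorem shows that the functions $\sigma(\eta t+\zeta)$ span a dense subspace of $\bbL^2$. The closure of the SNOs with fan-in $r$ is therefore $L^2([0,1];\overline{\CN_r})$, where the bar denotes closure in $L^2(\mu|_U)$. Projection onto this space acts separately at each $t$.

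(ii) The space $\mathcal P_D$ is the closed span of the monomials $R(s_1)\cdots R(s_k)$, $k\le D$. The product of such a monomial with an element of $L^2(X_T)$ is square integrable, by independence. It is a function of $X_T,X(s_1),\dots,X(s_k)$.
\end{proof}

The next inequality is the source of the exponent $\nu+1$. We write $\E_i$ for integration in the $i$th variable alone.

\begin{lemma}[ANOVA inequality for the maximum norm]\label{l:anova}
Let $g$ be standard normal in $\bbR^N$, and suppose that $|F(a)-F(b)|\le\max_i|a_i-b_i|$. Then
\[
\Big\|\sum_{i=1}^N\{F(g)-\E_iF(g)\}\Big\|_2\le12 .
\]
Equivalently, the ANOVA components of $F(g)$ satisfy $\sum_A|A|^2\|F_A\|_2^2\le144$.
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$. Let $g^{(j)}$ be $g$ with $g_j$ replaced by $g_j'$, and put $\Delta_j=|F(g)-F(g^{(j)})|$. By Jensen's inequality, it suffices to show that $\E(\sum_j\Delta_j)^2\le144$.

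Let $\ell_j$ be the segment from $g$ to $g^{(j)}$. A point $z$ lies between $g_j$ and $g'_j$ with probability at most $e^{-z^2/2}$, which is less than three times the normal density at $z$. Hence, for measurable $\phi\ge0$,
\begin{equation}\label{e:segment}
\E\int_{\ell_j}\phi\le3\,\E\phi(g).
\end{equation}
Since $\sum_j|\partial_jF|\le1$ almost everywhere, \eqref{e:segment} and the Gaussian Poincar\'e inequality give
\begin{equation}\label{e:first}
\sum_j\E\Delta_j\le3,\qquad\sum_j\E\Delta_j^2\le2\sum_j\E(\partial_jF)^2\le2 .
\end{equation}

For any Lipschitz function $H\ge0$, we claim that
\begin{equation}\label{e:dichotomy}
H(g)\min\{\Delta_j,H(g)\}\le\int_{\ell_j}H\Big(2|\partial_jF|+\frac83|\partial_jH|\Big).
\end{equation}
If $H\ge H(g)/2$ throughout $\ell_j$, then $H(g)\Delta_j\le2\int_{\ell_j}H|\partial_jF|$. Otherwise $H^2/2$ varies by at least $3H(g)^2/8$ along $\ell_j$, so that $H(g)^2\le\frac83\int_{\ell_j}H|\partial_jH|$. This proves the claim.

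Now fix $i$ and condition on $g_i'$. Then $\Delta_i=H(g)$ for a function $H\ge0$ that is $2$-Lipschitz in the maximum norm, so $\sum_j|\partial_jH|\le2$ almost everywhere. Apply \eqref{e:segment} to \eqref{e:dichotomy}, sum over $j\ne i$, and integrate in $g_i'$:
\[
\sum_{j\ne i}\E[\Delta_i\min(\Delta_i,\Delta_j)]\le3\Big(2+\frac{16}3\Big)\E\Delta_i=22\,\E\Delta_i .
\]
Finally, $\Delta_i\Delta_j\le(\Delta_i+\Delta_j)\min(\Delta_i,\Delta_j)$. With \eqref{e:first}, this gives
\[
\E\Big(\sum_j\Delta_j\Big)^2\le2+2\cdot22\cdot3=134 .\qedhere
\]
\end{proof}

We also need an expansion of $\bbH$ whose coefficients are computed from few point values. Spline expansions of this kind are known (see, e.g., D\~ung, 2011); a proof is included for the exact form that we use.

\begin{lemma}[Sampling expansion]\label{l:frame}
Let $X$ have Sobolev type $\nu$. There are disjoint index sets $I_j$, $j\ge0$, with $2^j\le|I_j|\le C2^j$, and for each $i\in I=\bigcup_jI_j$ a function $\psi_i\in\bbH$ and a linear combination $a_i$ of at most $C$ point evaluations, such that:
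\begin{itemize}
\item[(a)] $\sup_s\sum_{i\in I_j}|\psi_i(s)|\le C2^{-j\nu}$;
\item[(b)] $\|\sum_ib_i\psi_i\|_\bbH\le C|b|$ for all $b\in\ell^2(I)$;
\item[(c)] every $h\in\bbH$ satisfies $h=\sum_ia_i(h)\psi_i$ pointwise, and $\sum_ia_i(h)^2\le C\|h\|_\bbH^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau=\nu+1/2$. It suffices to treat $\bbH=H^\tau[0,1]$, since in the other case we may replace $\psi_i$ by $\psi_i-\psi_i(0)$. Fix an integer $m>\tau+1$, and let $B$ be the cardinal B-spline of degree $m-1$ with support $[0,m]$. Set
\[
I_j=\{(j,k):-m<k<2^j\},\qquad\psi_{jk}(s)=2^{-j\nu}B(2^js-k).
\]
The integer translates of $B$ form a partition of unity, which gives (a). On each dyadic cell of length $2^{-j}$, the $m$ active splines are a basis of the polynomials of degree less than $m$. By scaling, $v_j=\sum_kb_{jk}\psi_{jk}$ satisfies
\begin{equation}\label{e:stable}
\|v_j\|_{\bbL^2}\asymp2^{-j\tau}|b_j|,\qquad b_j=(b_{jk})_k .
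\end{equation}
Also $\|v_j\|_{H^t(\bbR)}\le C2^{j(t-\tau)}|b_j|$ for $t=0$ and $t=m-1$, and hence for all $t$ in between. For a small fixed $\epsilon>0$ and $j\le l$,
\[
|\langle v_j,v_l\rangle_{H^\tau(\bbR)}|\le\|v_j\|_{H^{\tau+\epsilon}}\|v_l\|_{H^{\tau-\epsilon}}\le C2^{-\epsilon(l-j)}|b_j||b_l| .
\]
Summation gives (b).

For each $(j,k)$, choose a dyadic cell of length $2^{-j}$ in $[0,1]$ on which $\psi_{jk}$ is active. Interpolate $h$ at $m$ equispaced points of this cell by a polynomial of degree less than $m$. Let $q_{jk}(h)$ be the coefficient of $\psi_{jk}$ in that polynomial, and put $Q_jh=\sum_kq_{jk}(h)\psi_{jk}$ and $Q_{-1}=0$. The operators $Q_j$ reproduce polynomials of degree less than $m$. Moreover, $|Q_jh(s)|$ is at most $C$ times the supremum of $|h|$ within distance $m2^{-j}$ of $s$. Hence $Q_jh\to h$ uniformly for continuous $h$.

The two-scale relation $B=2^{1-m}\sum_{l=0}^m\binom mlB(2\cdot-l)$ lets us write
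\[
Q_jh-Q_{j-1}h=\sum_ka_{jk}(h)\psi_{jk},
\]
where each $a_{jk}$ uses a bounded number of point values. By \eqref{e:stable}, (c) follows once we prove
\begin{equation}\label{e:jackson}
\sum_j4^{j\tau}\|h-Q_jh\|^2_{\bbL^2}\le C\|h\|^2_{H^\tau}.
\end{equation}
Extend $h$ to $\bbR$ and split it into dyadic frequency bands, $h=\sum_{l\ge0}h_l$. The series converges uniformly, and $d_l=2^{l\tau}\|h_l\|_{L^2(\bbR)}$ satisfies $\sum_ld_l^2\le C\|h\|^2_{H^\tau}$. For $l\le j$, Taylor's formula gives
\[
\|h_l-Q_jh_l\|_{\bbL^2}\le C2^{-jm}\|h_l^{(m)}\|_{L^2(\bbR)}\le C2^{(l-j)m}\|h_l\|_{L^2(\bbR)} .
\]
For $l>j$, apply $\sup h_l^2\le2^j\int h_l^2+2\int|h_lh_l'|$ on each cell. This bounds the same norm by $C2^{(l-j)/2}\|h_l\|_{L^2(\bbR)}$. Consequently,
\[
2^{j\tau}\|h-Q_jh\|_{\bbL^2}\le C\sum_l2^{-|l-j|\min(\nu,1)}d_l ,
\]
and Young's inequality yields \eqref{e:jackson}.
\end{proof}

The last lemma is a Gaussian analogue of the density criterion for ridge functions of Vostrecov and Kreines (1961); see also Lin and Pinkus (1993). Part (c) is needed because of the truncation to $U$. By a \emph{form} of degree $k\ge1$ we mean a function $P(v)=\langle\Phi,v^{\otimes k}\rangle$ on $\bbH$, where $\Phi\in\bbH^{\otimes k}$ is symmetric. Put
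\[
\Sigma_r=\Big\{\sum_{j=1}^r\xi_jK_{s_j}:\xi_j\in\bbR,\ s_j\in[0,1]\Big\}.
\]

\begin{lemma}[Density criterion]\label{l:criterion}
The following are equivalent: (a) no nonzero form vanishes on $\Sigma_r$; (b) $V_r=L^2(\mu)$; (c) the restrictions to $U$ of the elements of $V_r$ are dense in $L^2(\mu|_U)$.
\end{lemma}

\begin{proof}
Exponentials are total in $L^2$ of a Gaussian vector. Thus $V_r$ is the closed span of
\[
\mathcal E(v)=\exp(\widehat v-\|v\|_\bbH^2/2)=\sum_{k\ge0}\mathcal I_k(v^{\otimes k})/k!,\qquad v\in\Sigma_r,
\]
where $\mathcal I_k$ is the multiple Wiener integral. If $\sum_k\mathcal I_k(\Phi_k)$ is orthogonal to $V_r$, then $\sum_kt^k\langle\Phi_k,v^{\otimes k}\rangle=0$ for all $t\in\bbR$ and $v\in\Sigma_r$. Every coefficient vanishes, so (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails, with kernel $\Phi\ne0$ of degree $k$. We use three facts from Malliavin calculus (Bogachev, 1998, Chapter 5; Nualart, 2006, Chapter 1). The Ornstein--Uhlenbeck semigroup maps bounded functions to smooth ones, meaning functions with Malliavin derivatives of all orders in every $L^p$. The adjoint $D^*$ of the derivative $D$ preserves smoothness. It is also local: $D^*\Psi=0$ almost surely on any event where a smooth field $\Psi$ vanishes.

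Choose $a\in[3/4,1)$ with $\pr(\sqrt{1-a^2}\|X\|_{\sup}\le u/4)\ge3/4$. The smooth function
\[
\phi(x)=\pr\big(\|ax+\sqrt{1-a^2}X\|_{\sup}\le u/2\big)
\]
is at least $3/4$ if $\|x\|_{\sup}\le u/4$, and at most $1/4$ outside $U$. Composing it with a smooth cutoff gives a smooth $\psi\ge0$ that vanishes outside $U$ and has $\E\psi>0$. Then $Z=(D^*)^k(\psi\Phi)\in L^2(\mu)$ vanishes outside $U$. By duality,
\[
\E[Z\mathcal E(v)]=\E[\psi\mathcal E(v)]\langle\Phi,v^{\otimes k}\rangle=0\quad(v\in\Sigma_r),\qquad
\E[Z\,\mathcal I_k(\Phi)]=k!\,\|\Phi\|^2\,\E\psi>0 .
\]
So $Z$ is a nonzero element of $L^2(\mu|_U)$ orthogonal to $V_r$, and (c) fails.
\end{proof}

\section{Proof of Proposition \ref{p:general}}\label{s:general}

Since $e_r(f)\le u$, we may assume $r\ge2$. Let $m=\lfloor r/2\rfloor$, $T=\{1/m,2/m,\dots,1\}$ and $R=X-\E[X\mid X_T]$. Comparison with the nearest point of $T$ gives $\var R(s)\le\lambda^2m^{-2\beta}$. Hence every unit vector in the reproducing kernel Hilbert space of $R$ has sup norm at most $\lambda m^{-\beta}$.

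Given $X_T$, the Malliavin derivative of $f(X)$ with respect to $R$ therefore has norm at most $\lambda m^{-\beta}$. The components $f_k$ of $f(X)$ in the chaoses of $R$ thus satisfy $\sum_kk\|f_k\|_2^2\le\lambda^2m^{-2\beta}$. By Lemma~\ref{l:closure},
\[
e_r(f)^2\le\sum_{k>m}\|f_k\|_2^2\le\lambda^2m^{-2\beta-1}.\tag*{\qed}
\]

\section{Proof of Proposition \ref{p:upper}}

We split off from $X$ a series with independent coefficients and apply Lemma~\ref{l:anova} at each scale. These coefficients cannot be observed, so the resulting approximation is then transferred to the sensors. We may assume $f(0)=0$, so that $\|f(X)\|_2\le C$.

\medskip\noindent\textsc{Step 1: Splitting the predictor.}
By Lemma~\ref{l:frame}(b) and duality, there is a $c_0>0$ with $c_0^2\sum_i\langle v,\psi_i\rangle_\bbH^2\le\|v\|_\bbH^2$ for all $v$. Taking $v=\sum_j\xi_jK_{s_j}$ shows that $K_s(t)-c_0^2\sum_i\psi_i(s)\psi_i(t)$ is a covariance kernel. We may therefore realize $X$ as
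\[
X=c_0\sum_{i\in I}g_i\psi_i+X',
\]
where the $g_i$ are iid standard normal and $X'$ is an independent centered Gaussian process. The series converges uniformly almost surely, by Lemma~\ref{l:frame}(a). The process $X'$ has a continuous version because $d_{X'}\le d_X$.

\medskip\noindent\textsc{Step 2: Truncating the ANOVA expansion.}
Expand $f(X)$ in the variables $g_i$, with $X'$ held fixed. This gives an orthogonal series $f(X)=\sum_AF_A$ over the finite sets $A\subset I$, where $F_A$ is a function of $(g_i)_{i\in A}$ and $X'$. As a function of $(g_i)_{i\in I_j}$ alone, $f(X)$ is $C2^{-j\nu}$-Lipschitz in the maximum norm. Applying Lemma~\ref{l:anova} conditionally on all other variables gives
\begin{equation}\label{e:level}
\sum_A|A\cap I_j|^2\|F_A\|_2^2=\Big\|\sum_{i\in I_j}\{f(X)-\E_if(X)\}\Big\|_2^2\le C4^{-j\nu}.
\end{equation}
Fix an integer $J\ge0$ and put $k_j=2^J2^{-(j-J)\nu/2}$ for $j>J$. Let $\mathcal A$ be the family of sets $A$ with $|A\cap I_j|\le k_j$ for all $j>J$. By \eqref{e:level},
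\begin{equation}\label{e:tail}
\sum_{A\notin\mathcal A}\|F_A\|_2^2\le C\sum_{j>J}4^{-j\nu}k_j^{-2}\le C4^{-J(\nu+1)} .
\end{equation}
Every $A\in\mathcal A$ has $|A|\le C2^J$. For real $0<k\le N$, a set of size $N$ has at most $(eN/k)^k$ subsets of size at most $k$. Hence
\begin{equation}\label{e:count}
\log|\mathcal A|\le\sum_{j\le J}|I_j|+\sum_{j>J}k_j\log(e|I_j|/k_j)\le C2^J .
\end{equation}

\medskip\noindent\textsc{Step 3: Transfer to the sensors.}
For a finite $A\subset I$, let $T$ be the set of points used by the functionals $a_i$, $i\in A$, so that $|T|\le C|A|$. We claim that there is a $\rho\in(0,1)$, independent of $A$, with
\begin{equation}\label{e:transfer}
\dist\big(\E[F_A\mid X],\,V_{|T|+D}\big)\le\rho^D\|F_A\|_2,\qquad D\ge1 .
\end{equation}

Let $\CH_T$ be the span of $X_T$, and let $\CH_R$ be its orthogonal complement in the Gaussian space of $X$. Let $\mathcal K$ be the closed span of $X_T$, $(g_i)_{i\in A}$ and all values of $X'$. Take a nonzero $\widehat h\in\CH_R$. Then $h(s)=\E[\widehat hX(s)]=0$ for $s\in T$, and so $a_i(h)=0$ for $i\in A$. Define
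\[
Z=c_0^{-1}\sum_ia_i(h)g_i .
\]
Lemma~\ref{l:frame}(c) gives $\E[ZX(s)]=h(s)$ for all $s$, and $\|Z\|_2\le C_1\|\widehat h\|_2$ with a constant $C_1>1$. It follows that $Z\perp\mathcal K$ and $\E[Z\widehat h]=\|\widehat h\|_2^2$. Therefore
\[
\dist(\widehat h,\mathcal K)\ge\E[Z\widehat h]/\|Z\|_2\ge\|\widehat h\|_2/C_1 .
\]
Write $\mathcal K=\CH_T\oplus\mathcal K_0$. The last display shows that the orthogonal projection $\Pi:\mathcal K_0\to\CH_R$ has norm at most $\rho=(1-C_1^{-2})^{1/2}$.

The vector $X_T$ is independent of $(\mathcal K_0,\CH_R)$. Thus $F_A\in L^2(X_T)\otimes L^2(\mathcal K_0)$, and on this space $\E[\,\cdot\mid X]$ is the identity tensored with $\E[\,\cdot\mid\CH_R]$. The latter operator maps the $k$th chaos of $\mathcal K_0$ to the $k$th chaos of $\CH_R$ and acts there as $\Pi^{\otimes k}$ (Janson, 1997, Chapter 4). The part of $\E[F_A\mid X]$ in the chaoses of $\CH_R$ of order above $D$ consequently has norm at most $\rho^D\|F_A\|_2$. The rest belongs to $V_{|T|+D}$, by Lemma~\ref{l:closure}(ii). This proves \eqref{e:transfer}.

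\medskip\noindent\textsc{Step 4: Summation.}
We have $f(X)=\sum_A\E[F_A\mid X]$. If $r\ge C2^J+D$, then \eqref{e:tail}, \eqref{e:transfer} and the Cauchy--Schwarz inequality give
\[
e_r(f)\le\Big\|\sum_{A\notin\mathcal A}F_A\Big\|_2+\rho^D\sum_{A\in\mathcal A}\|F_A\|_2\le C2^{-J(\nu+1)}+C\rho^D|\mathcal A|^{1/2}.
\]
By \eqref{e:count}, the last term is at most $C2^{-J(\nu+1)}$ when $D$ is a large enough fixed multiple of $2^J$. Hence there is a $C_2$ such that $e_r(f)\le C2^{-J(\nu+1)}$ whenever $r\ge C_22^J$. For $r\ge C_2$, take the largest such $J$. For $r<C_2$, use $e_r(f)\le u$. \qed

\section{Proof of Proposition \ref{p:lower}}\label{s:lower}

We partition $C[0,1]$ into discrete cubes on which every network is a polynomial of degree at most $r$. The target carries random signs, as is customary in minimax lower bounds.

Put $p=\mu(U)$, choose an integer $K$ with $eK2^{-K/2}\le p/4$, and let $N=Kr$. Fix $\phi\in C_c^\infty(0,1)$ with $\phi(1/2)=1$. For $i\le N$, put $s_i=(i-1/2)/N$ and $\phi_i(s)=\phi(Ns-i+1)$. These bumps have disjoint supports. Scaling at integer orders and interpolation give $\|\sum_ib_i\phi_i\|_\bbH\le CN^\nu|b|$. So for $\delta=cN^{-\nu}$ with $c$ small, the functions $h_i=\delta\phi_i$ satisfy
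\begin{equation}\label{e:bumps}
\Big\|\sum_ib_ih_i\Big\|_\bbH\le\frac p{16}|b| .
\end{equation}

\medskip\noindent\textsc{Step 1: The targets.}
For $a\in[0,1)^N$, define $y(x)\in\{0,1\}^N$ and $d(x)\ge0$ by
\[
y_i(x)=\lfloor x(s_i)/\delta-a_i\rfloor\bmod2,\qquad d(x)=\delta\min_i\dist(x(s_i)/\delta-a_i,\mathbb Z).
\]
Put $d_0=\delta p/(8N)$. Averaging over uniform $a$ and using a union bound, we can fix $a$ with $\pr(d(X)<d_0)\le p/4$. For signs $\epsilon=(\epsilon_y)_{y\in\{0,1\}^N}$, let
\[
f_\epsilon(x)=\tfrac12\,\epsilon_{y(x)}\,d(x)^\alpha .
\]
The function $d$ is $1$-Lipschitz. If $y(x)\ne y(x')$, then $d(x)$ and $d(x')$ are both at most $\|x-x'\|_{\sup}$. Hence every $f_\epsilon$ is $\alpha$-H\"older with constant $1$.

\medskip\noindent\textsc{Step 2: The law on a cube.}
Let $x^\circ=x-\sum_iy_i(x)h_i$. The curves with a given value of $x^\circ$ form the cube
\[
\Big\{x^\circ+\sum_iy_ih_i:y\in\{0,1\}^N\Big\},
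\]
and $d$ is constant on this cube. Let $\pi(y\mid x^\circ)$ be the conditional law of $y(X)$ given $X^\circ=x^\circ$. By the Cameron--Martin formula, $\mu(\cdot+h)$ has density $\exp(-\widehat h-\|h\|_\bbH^2/2)$ with respect to $\mu$. Thus $\pi(y\mid x^\circ)$ is proportional to this density at $x^\circ$, with $h=\sum_iy_ih_i$. The ratio $\pi(y'\mid X^\circ)/\pi(y(X)\mid X^\circ)$ is then the density at $X$, with $h=\sum_i(y_i'-y_i(X))h_i$. Summing over $y'$ and using \eqref{e:bumps}, we obtain
\[
\frac1{\pi(y(X)\mid X^\circ)}\ge2^N\exp\Big(-\sum_i|\widehat h_i|-\frac N{512}\Big)\quad\text{almost surely}.
\]
By \eqref{e:bumps} and Markov's inequality, $\sum_i|\widehat h_i|\le N/4$ with probability at least $1-p/4$. Since $1/4+1/512<(\log2)/2$, the set
\[
\Omega=\{x\in U:\ d(x)\ge d_0,\ \pi(y(x)\mid x^\circ)\le2^{-N/2}\}
\]
has $\mu(\Omega)\ge p/2$.

\medskip\noindent\textsc{Step 3: Counting dimensions.}
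Fix a cube, write $\pi(y)$ for its conditional law, and let $\Omega'$ be the set of its vertices in $\Omega$. Each sensor meets at most one bump, so a unit depends on at most $r$ of the $y_i$. On the cube, every element of $\CN_r$ is therefore a multilinear polynomial of degree at most $r$. These polynomials form a space of dimension at most $(eK)^r$.

Let $\Pi$ be the orthogonal projection onto their restrictions in $L^2(\Omega',\pi)$, and let $(v_y)$ be the orthonormal basis of normalized point indicators. For independent uniform signs,
\[
\E_\epsilon\|\Pi\epsilon\|^2=\sum_{y\in\Omega'}\pi(y)\|\Pi v_y\|^2\le2^{-N/2}(eK)^r\le p/4 .
\]
The expected squared distance from $\epsilon$ to the polynomials is thus at least $\pi(\Omega')-p/4$. If $\Omega'$ is nonempty, then $d\ge d_0$ on the cube. Allowing a separate polynomial on each cube and integrating over $X^\circ$, we conclude that
\[
\E_\epsilon\,e_r(f_\epsilon)^2\ge\tfrac14d_0^{2\alpha}\{\mu(\Omega)-p/4\}\ge\tfrac p{16}\,d_0^{2\alpha}\ge cr^{-2\alpha(\nu+1)} .
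\]
Some choice of signs has the asserted property. \qed

\medskip
We also verify Remark~\ref{r:main}(a). A set $T$ of $r$ sensors leaves a gap of length at least $1/(r+1)$, with midpoint $s_0$. A bump $h$ in this gap has $h(s_0)=1$ and $\|h\|_\bbH\le Cr^\nu$. By Cauchy--Schwarz, $\var(X(s_0)\mid X_T)\ge\delta^2$ with $\delta=cr^{-\nu}$. The conditional density of $X(s_0)$ modulo $\delta$ is then at most $C/\delta$. For small $c'$, the H\"older functional $\dist(X(s_0),\delta\mathbb Z)^\alpha$ is therefore within $c'\delta^\alpha$ of any given function of $X_T$ with probability at most $p/2$. The squared error on $U$ is at least $cr^{-2\alpha\nu}$.

\section{Proof of Theorem \ref{t:risk}}

For $G\in\CG_{n,r}$, put $Q_n(G)=\E\|G(X)-\chi_n(X)G_0(X)\|_{\bbL^2}^2$. Since $\chi_n\ge\mathbf 1_U$, we have $Q_n(G)\ge\CB_r(G_0)$, which is the first assertion. Every fixed SNO with fan-in $r$, multiplied by $\chi_n$, eventually belongs to $\CG_{n,r}$. Moreover $\chi_n\downarrow\mathbf 1_U$, and $\|G_0(X)\|_{\sup}$ has all moments by Assumption~\ref{a:G} and Fernique's theorem. Dominated convergence gives
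\begin{equation}\label{e:inf}
\inf_{G\in\CG_{n,r}}Q_n(G)\to\CB_r(G_0).
\end{equation}

Constants below may depend on $r$ and $G_0$. The estimator minimizes the sample mean $\bar L(G)$ of
\[
L_i(G)=\sum_\ell w_\ell\{G(X_i)(t_\ell)^2-2Y_{i,\ell}G(X_i)(t_\ell)\}.
\]
Each $G(x)$ is bounded by $CM_n$ and is $CM_n$-Lipschitz in $t$. Comparing the quadrature sum with the integral gives, uniformly in $G$,
\begin{equation}\label{e:quad}
\big|\E L_i(G)+\E\|\chi_n(X)G_0(X)\|^2_{\bbL^2}-Q_n(G)\big|\le CM_n^2\gamma_n\to0 .
\end{equation}

The sieve is covered by at most $J_n^{rp_nq_n}$ parameter cubes of dimension at most $(r+4)p_nq_n$. On each cube, the parametrization is $CM_n$-Lipschitz from the maximum norm to the uniform norm in $(x,t)$. For large $n$, the sieve therefore has a uniform $1/n$-net of log-cardinality at most $Cp_nq_n\log(nJ_n)$. Put $Z_i=\sum_\ell w_\ell|Y_{i,\ell}|$, so that $\E Z_i^2\le C$. Then $|L_i(G)|\le CM_n(M_n+Z_i)$, and moving $G$ to the net changes $L_i(G)$ by at most $C(M_n+Z_i)/n$. Symmetrization and the sub-Gaussian maximal inequality give
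\[
\E\sup_G|\bar L(G)-\E L_1(G)|\le CM_n^2\sqrt{\frac{p_nq_n\log(nJ_n)}n}+\frac{CM_n}n\to0 .
\]
With \eqref{e:inf} and \eqref{e:quad}, this proves that $\CR_{n,r}(G_0)=\E Q_n(\widehat G_{n,r})\to\CB_r(G_0)$.

If $r\ge r^*(X)$, the limit is zero by Lemma~\ref{l:closure}(i). If $r<r^*(X)$, Lemma~\ref{l:criterion} shows that $\CN_r$ is not dense in $L^2(\mu|_U)$. Bounded Lipschitz functionals are dense there, so one of them has $e_r(f)>0$. For small $c>0$, the operator $G_0(x)(t)=c\{f(x)-f(0)\}$ belongs to $\CF$ and has $\CB_r(G_0)>0$. \qed

\section{Proof of Theorem \ref{t:critical}}

\noindent\textsc{Parts (i) and (iii).}
We use the Hankel determinant familiar from Prony's method. Suppose that the complexification of $\bbH$ contains linearly independent functions of the form $h_j(s)=h_0(s)z(s)^j$, $0\le j\le2r$. Extend the inner product bilinearly and put
\[
P(v)=\det\big[\langle h_{a+b},v\rangle\big]_{a,b=0}^r .
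\]
For $v=\sum_{j\le r}\xi_jK_{s_j}$, the matrix is a sum of $r$ matrices of rank at most one. So $P$ vanishes on $\Sigma_r$. By linear independence, some complex $v$ makes the matrix antidiagonal with unit entries. Hence $P$ is a nonzero polynomial, and its real or imaginary part is a nonzero form on $\bbH$. Lemma~\ref{l:criterion} gives $r^*(X)>r$.

In case (i), the spectral measure dominates a positive multiple of Lebesgue measure on some bounded set $E$ of positive measure. For every measurable $A\subset E$, the function $s\mapsto\int_Ae^{i\omega s}d\omega$ then belongs to the complexification of $\bbH$. Translation is continuous in $L^1$, so $A=\bigcap_{j=0}^{2r}(E-j\theta)$ has positive measure for small $\theta>0$. Put
\[
h_j(s)=\int_{A+j\theta}e^{i\omega s}\,d\omega=h_0(s)e^{ij\theta s}.
\]
These functions are linearly independent because $h_0\ne0$ near the origin. Thus $r^*(X)>r$ for every $r$.

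In case (iii), the functions $h_j(s)=s^j$ show that $r^*(X)\ge m$. Identify $\bbH$ with $\bbR^{2m}$, so that $K_s=(1,s,\dots,s^{2m-1})$. At distinct $s_j$ and nonzero $\xi_j$, the Jacobian of $(\xi_j,s_j)_{j\le m}\mapsto\sum_j\xi_jK_{s_j}$ is a nonzero multiple of a confluent Vandermonde determinant. So $\Sigma_m$ has an interior point, and no nonzero form vanishes on it. Hence $r^*(X)=m$.

\medskip\noindent\textsc{Part (ii).}
We use a version of the roughness conditions of Hairer and Pillai (2013) and Friz and Shekhar (2013), applied to the deterministic curve $s\mapsto X(s)\in\CH$. Define
\[
\varrho(X)=\inf_{s\in\mathbb Q\cap[0,1)}\ \inf_{e\in\CH,\,\|e\|_2=1}\ \limsup_{h\downarrow0}\,h^{-\beta}\,|\langle e,X(s+h)-X(s)\rangle| .
\]
The functional $\varrho$ is $1$-Lipschitz on $\mathcal X_\beta$, so $\{\varrho>0\}$ is open.

Suppose that $\varrho(X)>0$ and $r^*(X)>1$. By Lemma~\ref{l:criterion} and the isometry $h\mapsto\widehat h$, a nonzero form $P$ on $\CH$ vanishes at every $X(s)$. Take one of least degree $k$. Taylor's formula gives
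\[
\langle\nabla P(X(s)),X(s+h)-X(s)\rangle=O(h^{2\beta}).
\]
Since $\varrho(X)>0$, we have $\nabla P(X(s))=0$ for rational $s<1$, and by continuity for all $s$. This is impossible if $k=1$. If $k\ge2$, some directional derivative of $P$ is a nonzero form of degree $k-1$ that vanishes on the curve, contrary to the choice of $k$. Hence $r^*=1$ on $\{\varrho>0\}$.

To prove density, fix $X\in\mathcal X_\beta$ and $\epsilon>0$. Let $(s_n,e_n)$ list, infinitely often each, all pairs formed from $\mathbb Q\cap[0,1)$ and a countable dense subset of the unit sphere of $\CH$. Choose $0<h_n\le1-s_n$ with $h_{n+1}^\beta\le h_n^\beta/3$, and put
\[
\Lambda_n(s)=h_n^\beta\big(1-|s-s_n-h_n|/h_n\big)_+ .
\]
Define $X_0=X$ and $X_n=X_{n-1}\pm\epsilon\Lambda_ne_n$, with the sign chosen so that
\[
|\langle e_n,X_n(s_n+h_n)-X_n(s_n)\rangle|\ge\epsilon h_n^\beta .
\]
Let $\widetilde X$ be the uniform limit of the $X_n$. Since $\beta<1$, summing two geometric series gives
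\[
\sum_n|\Lambda_n(s)-\Lambda_n(t)|\le\sum_n\min(h_n^\beta,\,h_n^{\beta-1}|s-t|)\le C_\beta|s-t|^\beta .
\]
Also $\Lambda_n(0)=0$, so $\widetilde X$ is within $C_\beta\epsilon$ of $X$ in $\mathcal X_\beta$. The terms after the $n$th change the $n$th increment by at most $\epsilon\sum_{l>n}h_l^\beta\le\epsilon h_n^\beta/2$. The upper limit in the definition of $\varrho(\widetilde X)$ is therefore at least $\epsilon/2$ at every listed pair. It is Lipschitz in $e$, so $\varrho(\widetilde X)\ge\epsilon/2$. This proves density. The last assertion of (ii) follows by taking $X$ to be fractional Brownian motion of index $\beta$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

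Austin, T. (2016). On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.} 211, 221--238.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Chen, T. and Chen, H. (1995). Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Netw.} 6, 911--917.

D\~ung, D. (2011). B-spline quasi-interpolant representations and sampling recovery of functions with mixed smoothness. \emph{J. Complexity} 27, 541--567.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

Friz, P. and Shekhar, A. (2013). Doob--Meyer for rough paths. \emph{Bull. Inst. Math. Acad. Sin.} 8, 73--84.

Hairer, M. and Pillai, N. S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.} 41, 2544--2598.

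Hegland, M. and Pestov, V. (1999). Additive models in high dimensions. arXiv:cs/9912020.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 251--257.

Hsing, T., Huang, S.-Y. and Morimoto, T. (2026). Function-on-function regression through separable neural operators. arXiv:2608.19070.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Lanthaler, S., Mishra, S. and Karniadakis, G. E. (2022). Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.} 6, tnac001.

Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. \emph{J. Approx. Theory} 75, 295--311.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Lu, L., Jin, P., Pang, G., Zhang, Z. and Karniadakis, G. E. (2021). Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.} 3, 218--229.

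McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014). Functional generalized additive models. \emph{J. Comput. Graph. Statist.} 23, 249--269.

M\"uller, H.-G., Wu, Y. and Yao, F. (2013). Continuously additive models for nonlinear functional regression. \emph{Biometrika} 100, 607--622.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Vostrecov, B. A. and Kreines, M. A. (1961). Approximation of continuous functions by superpositions of plane waves. \emph{Dokl. Akad. Nauk SSSR} 140, 1237--1240.

\endgroup
\end{document}
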